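# Beyond Product-Stability: A Sharp Label Threshold for Cross Entropy on the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single training example, gradient descent with cross entropy loss settles on the Edge of Stability (EoS) because the loss is product-stable. We determine when this conclusion holds for arbitrary data and distant initializations. There is a sharp threshold in the fitted probabilities $q_i$, at $q_i(1-q_i)=1/6$.

Above the threshold, logistic regression converges from every initialization, on every dataset, for all learning rates up to the local stability limit. The factored model then converges from arbitrarily sharp initializations, with final sharpness $2/\eta-O(\eta)$. A matching lower bound on the sharpness holds for any network whose tangent kernel moves slowly.

For every label below the threshold, both conclusions fail on an open set of initializations, even with linearly independent inputs. In these examples the minimum is product-stable and no two-cycle exists below the edge. The obstruction is a pulse of oscillation that travels from sample to sample.

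## 1 Introduction

Gradient descent (GD) with learning rate $\eta$ is linearly unstable at a minimum whose sharpness, the top Hessian eigenvalue, exceeds $2/\eta$. Cohen et al. (2021) found that neural networks train with sharpness close to this value. A theory of the phenomenon must explain why the sharpness comes down to $2/\eta$, and also why it stops there.

Gan (2026a) answered both questions locally for objectives $l(xy)$ in two scalar variables. Suppose the *product-stability* $3(l''')^2-l''l''''$ is positive at the minimum. Then GD follows a branch of two-cycles that shrinks to a point at the edge, and the final sharpness is $2/\eta-\Theta(\eta)$. Binary cross entropy is product-stable for every soft label. That paper leaves open when a global analysis is possible, and what the condition means for larger models.

We resolve the global question for binary cross entropy with any number of samples. The answer depends on whether the fitted probabilities lie between $q_c$ and $1-q_c$, where
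$$q_c=\frac{3-\sqrt3}{6}=0.2113\ldots,\qquad q_c(1-q_c)=\frac16 .$$
We prove the following.

- In this range, local stability implies global convergence for logistic regression on every dataset (Theorem 4.1). Strictly inside it, the factored model ends within $O(\eta)$ of the edge, however many eigenvalues lie there (Theorem 4.3).
- For every label outside the range, both statements fail on some linearly independent inputs. The failure cannot be detected from product-stability or from two-cycles (Lemma 3.1).
- The lower bound on the final sharpness extends to networks of any depth with a slowly moving, nondegenerate kernel (Theorem 6.1). The counterexample extends to every soft label on five or more classes (Corollary 6.2).

## 2 Related Work

**Edge of Stability.** Chen and Bruna (2023) introduced the scalar criterion for two-cycles, and Mulayoff and Stich (2026) found its multivariate form. Ahn et al. (2023) and Song and Yun (2023) locate the final sharpness for one sample and an even subquadratic loss. Gan (2026b) and MacDonald and Vidal (2026) treat manifolds of minima, with initialization near the manifold and learning rate near the edge. Our results impose neither restriction.

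**Logistic Regression.** Meng et al. (2024) construct non-separable datasets on which GD has stable cycles below the local stability limit. Meng et al. (2025) show that unit-norm data restore global convergence in one dimension, but not in general. We give a sharp condition that holds in all dimensions. Our counterexamples also occur in the interpolating case, which non-separable data exclude.

**Techniques.** The positive results use a quadratic constraint and a storage function, as in Willems (1972) and Lessard et al. (2016). The use of rearrangement inequalities in stability theory goes back to Willems and Brockett (1968). The counterexample is modeled on excitable cells (FitzHugh, 1961) and on pulses circulating around a ring (Wiener and Rosenblueth, 1946). The identity for $x^2-|y|^2$ in Appendix B.3 is the vector form of one used by Gan (2026a).

## 3 Preliminaries

Let $\sigma$ be the sigmoid and $\mathrm{BCE}_p(z)=\log(1+e^z)-pz$. For inputs $a_i\in\mathbb R^d$ and hard or soft labels $p_i\in[0,1]$, set
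$$f(w)=\sum_{i=1}^n \mathrm{BCE}_{p_i}(a_i^\top w).$$
We assume that the inputs span $\mathbb R^d$ and that $f$ has a minimizer $w_*$, which is then unique. Write
$$q_i=\sigma(a_i^\top w_*),\qquad h_i=q_i(1-q_i),\qquad \lambda_*=\lambda_{\max}(\nabla^2f(w_*)).$$
If $n=d$, the model interpolates and $q_i=p_i$.

For $q\in(0,1)$, put $h=q(1-q)$, $z_*=\log\frac q{1-q}$ and
$$\phi_q(z)=\frac{\sigma(z_*+z)-q}{h}=\frac{e^z-1}{1+q(e^z-1)},\qquad \phi_q^{-1}(g)=\log\frac{1+(1-q)g}{1-qg}.$$
This function is bounded and increasing. Its first three derivatives at $0$ are $1$, $1-2q$ and $1-6h$.

Let $A$ have rows $a_i^\top$. Define the residual $e=A(w-w_*)$ and the vector $g$ with entries $\phi_{q_i}(e_i)$. Since $\nabla f(w_*)=0$, GD becomes
$$e_{t+1}=e_t-Kg_t,\qquad K=\eta AA^\top\mathrm{diag}(h_i).\tag{1}$$
For residuals we use the inner product $\langle e,e'\rangle=\sum_ih_ie_ie_i'$. Then $K$ is self-adjoint and positive semidefinite, $\|K\|=\eta\lambda_*$, and $e_t$ lies in the range of $K$.

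The letters $c,C$ denote positive constants that may change from line to line.

For interpolating models, the existing local tests are passed for all labels.

**Lemma 3.1.** *Let $n=d$. For every $v\ne0$, the multivariate product-stability at $w_*$ is positive:*
$$3\,\nabla^3f[v,v]^\top(\nabla^2f)^{-1}\nabla^3f[v,v]-\nabla^4f[v]^4=\sum_i2h_i(1-3h_i)(a_i^\top v)^4>0.$$
*If $\eta\lambda_*\le2$, then GD has no orbit of minimal period two.*

*Proof.* Since $A$ is invertible, the left side equals $\sum_i h_i\,[3(1-2q_i)^2-(1-6h_i)](a_i^\top v)^4$. This gives the formula.

On a two-cycle $e,e'$, invertibility of $K$ forces $g'=-g$. For real $r\neq0$ with $\pm r$ in the range of $\phi_q$,
$$\frac{\phi_q^{-1}(r)-\phi_q^{-1}(-r)}{2r}=\frac{\operatorname{artanh}(qr)+\operatorname{artanh}((1-q)r)}{r}>1.\tag{2}$$
So $g\ne0$ would give $\langle g,Kg\rangle=\langle g,e-e'\rangle>2|g|^2$. ∎

## 4 A Sharp Threshold for Convergence

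**Intuition.** The term $3(l''')^2$ in product-stability appears because an oscillating sample shifts its mean logit toward lower curvature. With many samples, the kernel can make this shift slow, and the samples can take turns oscillating. Each then oscillates with its mean almost unshifted. Only the fourth derivative $h(1-6h)$ is left to control the amplitude, and it changes sign at $h=1/6$.

### 4.1 Linear Models

**Theorem 4.1.**

*(a) If $h_i\ge1/6$ for all $i$, then GD on $f$ converges to $w_*$ from every initialization, for every $0<\eta\le2/\lambda_*$.*

*(b) Let $0<q(1-q)<1/6$. There are linearly independent inputs, all with label $q$, and a learning rate $\eta<2/\lambda_*$, such that GD stays a positive distance from $w_*$ for a nonempty open set of initializations.*

Replacing $(a_i,q)$ by $(-a_i,1-q)$ leaves $f$ unchanged, so the two classes in (b) can have any sizes.

**Proof Outline.** Define
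$$\Gamma_q(z,z')=(z-z')^2+2\phi_q(z)(z+3z'),\qquad V(e)=\langle e,K^+e\rangle,$$
where $K^+$ is the pseudoinverse. For $e'=e-Kg$ we have $V(e)-V(e')=\langle g,e+e'\rangle$. Hence
$$\sum_ih_i\Gamma_{q_i}(e_i,e_i')=4\big(V(e)-V(e')\big)-\langle g,K(2-K)g\rangle.\tag{3}$$
When $\|K\|\le2$, the partial sums of the right side along a trajectory are bounded above. The left side splits over the samples and does not involve $K$. Part (a) therefore reduces to the following scalar inequality, proved in Appendix A.

**Lemma 4.2.** *Let $h\ge1/6$. There is $c>0$ such that every finite real sequence with $z_T=z_0$ satisfies*
$$\sum_{t<T}\Gamma_q(z_t,z_{t+1})\ge\sum_{t<T}\omega(z_t),\qquad\omega(z)=c\min(1,z^6).$$
*If $h>1/6$, one may take $\omega(z)=c\min(1,z^4)$.*

Section 5 derives both parts of the theorem.

### 4.2 The Factored Model

The many-sample version of $l(xy)$ is
$$\mathcal L(x,y)=f(xy),\qquad x\in\mathbb R,\quad y\in\mathbb R^d.$$

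**Theorem 4.3.** *Fix $f$ and any $\delta,R>0$. There are $\eta_0,C>0$ such that, for $0<\eta\le\eta_0$, GD on $\mathcal L$ converges to a global minimizer whenever*
$$|x_0y_0|\le R,\qquad 2+\delta\le\eta x_0^2\lambda_*\le R.\tag{4}$$
*Let $\lambda_\infty$ be the sharpness of the limit.*

*(a) If $h_i>1/6$ for all $i$, then*
$$\frac2\eta-C\eta\le\lambda_\infty\le\frac2\eta.$$
*The lower bound holds for every initialization in (4), and the upper bound for almost every one.*

*(b) Let $0<q(1-q)<1/6$. There are linearly independent inputs, all with label $q$, constants $c,\delta,R>0$, and a nonempty open set of values of $(\eta x_0^2,x_0y_0)$ satisfying (4), on which*
$$\lambda_\infty\le\frac{2-c}{\eta}$$
*for all small $\eta$. Neither this set nor $c$ depends on $\eta$.*

The order $\eta$ in (a) is attained already for one sample (Gan, 2026a). The proof is in Appendix B.3.

## 5 Training Dynamics

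### 5.1 Above the Threshold: A Global Lyapunov Function

For a label with $h\ge1/6$, define
$$\Sigma_q(z)=\inf\sum_{t<T}\big[\Gamma_q(z_t,z_{t+1})-\omega(z_t)\big],$$
where the infimum runs over all finite paths from $0$ to $z$. The one-step path gives $\Sigma_q(z)\le z^2$. Closing any path with a step to $0$ and applying Lemma 4.2 gives $\Sigma_q(z)\ge-\Gamma_q(z,0)$. Thus $|\Sigma_q(z)|\le Cz^2$. Extending a path by one step shows
$$\Sigma_q(z')-\Sigma_q(z)\le\Gamma_q(z,z')-\omega(z)\quad\text{for all }z,z'.\tag{5}$$

Set $\mathcal W_K(e)=4V(e)+\sum_ih_i\Sigma_{q_i}(e_i)$, using one $\omega$ for all samples. By (3) and (5),
$$\mathcal W_K(e_{t+1})-\mathcal W_K(e_t)\le-\langle g_t,K(2-K)g_t\rangle-\sum_ih_i\,\omega(e_{t,i}).\tag{6}$$

*Proof of Theorem 4.1(a).* The trajectory is bounded by Lemma B.1, so $\mathcal W_K(e_t)$ is bounded. Since $\|K\|\le2$, (6) shows that $\sum_{t,i}\omega(e_{t,i})<\infty$. Hence $e_t\to0$. ∎

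Along every trajectory $\mathcal W_K$ therefore decreases to $0$, which gives
$$\mathcal W_K\ge0\ \text{ on the range of }K\quad\text{whenever }\|K\|\le2.\tag{7}$$

### 5.2 Below the Threshold: A Traveling Pulse

**Proposition 5.1.** *Let all labels equal $q<q_c$. There are $n$, a symmetric $n\times n$ matrix $K$ with $0\prec K\prec2I$, a nonempty open set $\mathcal U\subset\mathbb R^n$, and constants $\zeta,c,C>0$ with the following property. For any $T$, if $e_0\in\mathcal U$ and*
$$\|e_{t+1}-e_t+Kg_t\|_\infty\le\zeta\quad\text{for }t<T,$$
*then $c\le|e_t|\le C$ for $t\le T$.*

Taking $A=(K/(\eta h))^{1/2}$ proves Theorem 4.1(b). The case $q>1-q_c$ follows by symmetry.

The construction, given in Appendix C, places pairs of samples on a ring. Each pair passes repeatedly through three phases.

- *Phase I.* Its neighbor pushes it into a small oscillation. The oscillation grows because $1-6h>0$, and it excites the next pair.
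- *Phase II.* Its mean logit drifts slowly toward lower curvature until the oscillation collapses.
- *Phase III.* The mean recovers. For a long time the pair cannot be excited, which stops the pulse from moving backward.

## 6 Discussion

### 6.1 Deep Networks

Consider $\mathcal L(\theta)=\sum_i\mathrm{BCE}_{q_i}(F_i(\theta))$ for any $C^2$ model $F$, with tangent kernel $\Theta=DF\,DF^\top$.

**Theorem 6.1.** *Fix $\eta,\delta,R>0$ and labels with all $h_i>1/6$. There are $\epsilon_0,C>0$, independent of $F$ and of the number of parameters, such that the following holds for $0<\epsilon\le\epsilon_0$. Suppose that*

- *$|F(\theta_0)|\le R$ and $\eta\lambda_{\max}(\Theta(\theta_0)\,\mathrm{diag}(h_i))\ge2+\delta$;*
- *the eigenvalues of $\Theta(\theta_t)$ stay in $[1/R,R]$;*
- *$\|D^2F\|\le\epsilon$ within distance $\epsilon^{-1/2}$ of the iterates.*

*If GD converges, its limit is a global minimizer with sharpness at least $2/\eta-C\epsilon^2$.*

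For smooth networks of width $m$ in the tangent kernel scaling, $\epsilon$ is of order $m^{-1/2}$ near initialization, up to logarithms (Liu et al., 2020). The gap is then of order $1/m$. The theorem assumes that these bounds persist during training; we do not prove that they do.

### 6.2 More Than Two Classes

**Corollary 6.2.** *Consider softmax cross entropy with a positive label vector that has an entry below $q_c$. Then the conclusion of Theorem 4.1(b) holds for some invertible linear parameterization of the logits modulo constants. In particular, this applies to every positive label vector on five or more classes.*

*Proof.* Let the label be $(q,p_2,\dots,p_k)$ with $q<q_c$. Write each sample's logits as $\log q+z$ and $\log p_r+\xi_r$, where $\sum_{r\ge2}p_r\xi_r=0$. Up to a constant, its loss is
$$\log\Big(qe^z+\sum_{r\ge2}p_re^{\xi_r}\Big)-qz.$$
The derivative in $z$ is $h\phi_q(z)+O(|\xi|^2)$. In the metric $\sum_rp_r\xi_r^2$, the gradient in $\xi$ is $\xi/(1-q+qe^z)+O(|\xi|^2)$.

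Use the kernel of Proposition 5.1 for the variables $z$, and step size $1/2$ in this metric for the variables $\xi$. The minimum is then linearly stable. While $z$ is bounded, a small $\xi$ contracts and perturbs the update of $z$ by less than $\zeta$. Proposition 5.1 applies by induction on time. ∎

## 7 Conclusion

For binary cross entropy, the one-sample picture of the EoS extends to all datasets and to distant initializations above the threshold $q(1-q)=1/6$, and it fails below. In terms of the usual label smoothing parameter, the threshold is $1-1/\sqrt3\approx0.42$. Common choices are much smaller, so a global theory for them must use properties of the data as well as of the loss.

Our counterexamples are worst-case, and the undershoot constant $c$ they provide is small. The largest possible undershoot for a given label remains open, as does a positive result for three or four classes.

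## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
- L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- R. FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. Biophysical Journal, 1961.
- E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026a.
- E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026b.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optimization, 2016.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
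- L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
- S. Y. Meng, B. Goujaud, A. Orvieto, C. De Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025.
- R. Mulayoff, S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. arXiv:2602.14789, 2026.
- M. Song, C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
- N. Wiener, A. Rosenblueth. The mathematical formulation of the problem of conduction of impulses in a network of connected excitable elements, specifically in cardiac muscle. Arch. Inst. Cardiol. México, 1946.
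- J. C. Willems. Dissipative dynamical systems, part I. Arch. Rational Mech. Anal., 1972.
- J. C. Willems, R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automatic Control, 1968.

## Appendix A. Proof of Lemma 4.2

### A.1 Preliminaries

Write $\phi=\phi_q$. Define $M$ and $D$ by $\phi(s\pm u)=M(u,s)\pm D(u,s)$. The addition formulas for $\tanh$ give
$$D=\frac{\sinh u}{Q},\qquad M=\frac{1-2q}{2h}+\frac{\sinh(z_*+s)}{Q},\qquad Q=2h\big(\cosh(z_*+s)+\cosh u\big).\tag{8}$$

Since $\phi_{1-q}(z)=-\phi_q(-z)$, we may assume $q_c\le q\le1/2$ in this appendix. Here $x$ and $y$ denote real numbers. Put
$$W(x)=x^2+x\phi(x),\qquad T(x)=3\phi(x)-x.$$
For a cyclic sequence,
$$\frac12\sum_t\Gamma_q(z_t,z_{t+1})=\sum_t\big[W(z_t)+T(z_t)z_{t+1}\big].\tag{9}$$

The function $\phi'$ is unimodal, so $\{\phi'\ge1/3\}$ is an interval $[-b,b_+]$ containing $0$. The function $T$ increases on this interval and decreases outside it, and $T'>-1$ everywhere. On the interval, $\sigma'(z_*+x)\ge h/3\ge1/18$, that is, $\cosh(z_*+x)\le8$. Hence $b+b_+<6$.

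Let $\hat T$ equal $T$ on $[-b,b_+]$, extended continuously by constants on both sides. Call $x$ *far* if $xT(x)<0$. Far points lie outside $[-b,b_+]$ and satisfy $|T(x)|\le|x|$. Define
$$\hat W(x)=W(x)-\tfrac12T(x)^2\,\mathbf 1\{x\text{ far}\}\ \ge\ \tfrac12x^2+x\phi(x),$$
$$P(x,y)=\hat W(x)+\hat W(y)+\hat T(x)y+\hat T(y)x.$$
The function $P$ is symmetric, is $C^1$, and tends to infinity at infinity. If $xy\ge0$, then $P\ge(x^2+y^2)/2$.

### A.2 Reduction to Two Points

Consider consecutive entries $x,y$ of the cycle.

- If $xy\le0$, then $T(x)y\ge\hat T(x)y$.
- If $xy>0$ and $x$ is not far, then $T(x)y\ge0$.
- If $xy>0$ and $x$ is far, then $T(x)y\ge-\frac12T(x)^2-\frac12y^2$. In this case we *mark* $y$.

Thus (9) is at least
$$\sum_{z_t\text{ marked}}z_t\phi(z_t)+\sum_{z_t\text{ unmarked}}\hat W(z_t)+\sum_t\min\{0,\hat T(z_t)z_{t+1}\}.$$
Since $z\phi(z)\ge c\min(1,z^2)$, the marked entries contribute enough. If every entry is marked, all have the same sign, the last sum vanishes, and we are done.

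Otherwise, each maximal run of marked entries follows an unmarked far entry of the same sign. At that entry, $|\hat T|$ takes its largest value for that sign. Deleting the run therefore does not increase the last sum.

After these deletions, insert a $0$ between any two consecutive entries of the same sign. The last two sums become $\sum_t[\hat W(z_t)+\hat T(z_t)z_{t+1}]$ over the new cycle.

Sort the entries of this cycle as $x_1\le\dots\le x_k$. Because $\hat T$ is nondecreasing, the rearrangement inequality bounds the sum below by
$$\frac12\sum_iP(x_i,x_{k+1-i}).$$
By compactness, it remains to show that $P$ has the required order near the origin and is positive elsewhere. We only need to consider $x>0>y$.

### A.3 Inside the Box

Suppose $x,y\in[-b,b_+]$. Write $x=s+u$ and $y=s-u$, so that $|u|<3$. Then $P/4=2sM+u(u-D)$.

Put $\beta=1-2q\in[0,1/\sqrt3]$. From (8),
$$Q=\tfrac{1+\beta^2}2\cosh s-\beta\sinh s+2h\cosh u,\qquad QM=\sinh s-\beta\cosh s+\beta\cosh u.$$
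With $\Xi=\cosh u-1-u^2/2$, this gives
$$\begin{aligned}\frac{QP}4={}&2s\big[\sinh s-\beta(\cosh s-1)\big]+2\beta s\,\Xi\\&+u^2\Big[\tfrac{1+\beta^2}2(\cosh s-1)-\beta(\sinh s-s)\Big]\\&+\sum_{k\ge1}\frac{u^{2k+2}}{(2k)!}\Big(2h-\frac1{2k+1}\Big).\end{aligned}$$
We bound the four terms in order.

1. Since $\cosh v-\beta\sinh v\ge\sqrt{1-\beta^2}>0.8$ for all $v$, the first is at least $1.6s^2$.
2. For $|u|\le3$ we have $\Xi\le0.51u^2$. So the second is at least $-1.5s^2-\frac29\Xi^2\ge-1.5s^2-0.114\,u^2\Xi$.
3. The third is nonnegative, because $\frac{1+\beta^2}2\ge\beta$ and $\cosh s-1\ge|\sinh s-s|$.
4. The fourth is at least $(h-\frac16)u^4+\frac2{15}u^2\Xi$.

As $\Xi\ge u^4/24$ and $Q$ is bounded on the box,
$$P\ge c\big(s^2+(h-\tfrac16)u^4+u^6\big).$$
This proves positivity in the box, and both claimed orders at the origin.

### A.4 Outside the Box

Suppose $P\le0$ at some point other than the origin. Then $P$ has a global minimizer $(x,-B)$ outside the box, with $x,B>0$. We show that no such point is critical.

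**Four estimates.** Write $E=1-e^{-B}$. The quantities
$$N(B):=-\phi(-B)=\frac{E}{1-qE},\qquad\phi'(-B)=\frac{e^{-B}}{(1-qE)^2}$$
both increase with $q$, and $q>0.21$.

(i) At $q=0.21$ we have $\phi'(-1.4)>0.34$. Hence $b>1.4$.

(ii) At $q=0.21$ we have $3N(3.6)>3.6$. Hence, if $-B$ is far, then $B>3.6$ and $0<T(-B)\le B-3.6$.

(iii) For $B\ge1.4$,
$$\frac1{1-q}-N(B)=\phi'(-B)\Big(1+\frac{qe^{-B}}{1-q}\Big)\le B\phi'(-B).$$
Hence $N(B)+B\phi'(-B)\ge1.25$.

(iv) Let $\tau=-T(-b)=\max_{B\ge0}(3N(B)-B)$. This is a maximum of convex functions of $q$. Its values at $q=q_c$ and $q=1/2$ are
$$3(\sqrt7-\sqrt3)-\log\frac{8+3\sqrt7}{2+\sqrt3}<1.3\qquad\text{and}\qquad2\sqrt6-\log(5+2\sqrt6)<2.61.$$
Hence $\tau<2.61$ and $\tau\le1.3+4.6\,(q-q_c)$.

**Case 1: $x\ge b_+$.** On the positive axis, $\phi$ and $\phi'$ decrease with $q$. Comparing with $q=1/2$ gives $b_+>2$ and $\phi(2)>1.5$. Therefore
$$\partial_xP\ge\hat W'(x)-\tau\ge x+\phi(x)-\tau>0.$$

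**Case 2: $x<b_+$ and $B>b$.** Put $g=\phi(x)$ and $\kappa=\phi'(x)\ge1/3$. By (ii) and (iii), the two critical point equations imply
$$(2+\kappa)x+g-\tau-(3\kappa-1)B=0,\tag{10}$$
$$3g-x\ge2B+1.25-(B-3.6)_+.\tag{11}$$

For fixed $g>0$, the quantity $\kappa=(1+(1-q)g)(1-qg)$ decreases with $q$. Setting $r=g-\sqrt3$ and evaluating at $q_c$ gives
$$\kappa\le\frac32-\frac{r^2}6.$$
As a function of $(q,g)$, the point $x=\phi_q^{-1}(g)$ satisfies
$$\partial_gx=\frac1\kappa\ge\frac23,\qquad\partial_qx=\frac{g^2}\kappa\ge\frac23g^2,\qquad\phi_{q_c}^{-1}(\sqrt3)=\log(2+\sqrt3)>1.316.$$

The function $3g-\phi_{q_c}^{-1}(g)$ increases on $[0,\sqrt3]$ and stays below $3.9$ there. But (11) and (i) give $3g-x>4.05$. So $r>0$, and
$$x\ge x_1+2(q-q_c),\qquad x_1:=1.316+\tfrac23r.$$
Substituting into (11) gives
$$B\le B_1+(B_1-3.6)_+,\qquad B_1:=1.316+\tfrac76r.$$
Since $\kappa\ge1/3$, we have $r\le\sqrt7$. So $(B_1-3.6)_+$ is at most $0.81$, and it vanishes unless $r>1.95$. In all cases it is at most $r^3/9$.

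Now use (iv), together with $2(2+\kappa)>4.6$ and $0\le3\kappa-1\le7/2$. The left side of (10) is at least
$$(2+\kappa)x_1+g-1.3-(3\kappa-1)B_1-\tfrac7{18}r^3.$$
This expression decreases in $\kappa$, because $x_1<3B_1$. At $\kappa=\frac32-\frac{r^2}6$ it is at least
$$0.432-0.75\,r+0.438\,r^2+\tfrac1{12}r^3.$$
The quadratic part has negative discriminant, so the expression is positive. This contradicts (10). ∎

## Appendix B. Proofs of the Sharpness Bounds

Fix the labels, a subspace $E\subseteq\mathbb R^n$ and a constant $C_0$. Call $K$ *admissible* if it is self-adjoint with range $E$ and its nonzero eigenvalues lie in $[1/C_0,C_0]$. In the next two lemmas, $e_t\in E$, each $K_t$ is admissible, and
$$\rho_t=e_{t+1}-e_t+K_tg_t.$$
The time interval may be finite or infinite.

### B.1 Boundedness

**Lemma B.1.** *There are $R_0,\iota>0$ with the following property. If $|e_0|\le C_0$, and if $|\rho_t|+\|K_{t+1}-K_t\|\le\iota$ whenever $|e_t|\le R_0$, then $|e_t|\le R_0$ for all $t$.*

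*Proof.* Let $V_t=\langle e_t,K_t^+e_t\rangle$. If $|e_t|\le R_0$ and $\iota$ is small in terms of $R_0$, then
$$V_{t+1}-V_t\le-2\langle g_t,e_t\rangle+\langle g_t,K_tg_t\rangle+1.$$
The vector $g_t$ is bounded, and $\langle g,e\rangle\to\infty$ as $|e|\to\infty$. So the right side is bounded above, and it is negative once $|e_t|$ is large. Neither bound depends on $R_0$. By induction, $V_t$ stays below a constant independent of $R_0$, provided $R_0$ is large enough. ∎

### B.2 Slowly Moving Kernels

**Lemma B.2.** *Let all $h_i>1/6$ and $\|K_0\|\ge2+\delta$. Suppose that $|e_t|\le C_0$ and that, for some $0<\epsilon\le1$,*
$$|\rho_t|\le C_0\big(\epsilon|e_t|^2+\epsilon^2|e_t|\big),\qquad\|K_{t+1}-K_t\|\le C_0\epsilon^2|e_t|^2.$$
*Then $\|K_t\|\ge2-C\epsilon^2$ for all $t$, where $C$ depends only on the labels, $C_0$ and $\delta$.*

*Proof.* Put $\mu_t=\|K_t\|-2$ and $\mathcal W_t=\mathcal W_{K_t}(e_t)$. Inequality (5) holds for any pair of points, and $V$ and $\Gamma_q$ are quadratic in the new point. So (6) holds for $\mathcal W_{t+1}-\mathcal W_t$ up to an error $O(\epsilon|e_t|^3+\epsilon^2|e_t|^2)$.

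We have $\langle g_t,K_t(2-K_t)g_t\rangle\ge-\mu_t\langle g_t,K_tg_t\rangle$. The last inner product is comparable to $|e_t|^2$, because $\langle g_t,e_t\rangle\ge c|e_t|^2$ and $e_t\in E$.

The $\omega$ term is at least $c|e_t|^4$. By Young's inequality it absorbs $\epsilon|e_t|^3$ at a cost of $C\epsilon^2|e_t|^2$. Finally, $\mathcal W_t\le C|e_t|^2$. Hence, for some $0<\vartheta\le C_0^{-2}$,
$$\mathcal W_{t+1}-\mathcal W_t\le-|e_t|^2\big(\vartheta\mathcal W_t-\Phi(\mu_t)-C\epsilon^2\big),\qquad\Phi(\mu)=C\mu_+-c\mu_-,$$
where $\mu_\pm=\max(\pm\mu,0)$.

The function $\Phi$ is Lipschitz, and $|\mu_{t+1}-\mu_t|\le C_0\epsilon^2|e_t|^2$. For a large constant $C_1$, the quantity $Y_t=\vartheta\mathcal W_t-\Phi(\mu_t)-C_1\epsilon^2$ therefore satisfies
$$Y_{t+1}\le(1-\vartheta|e_t|^2)\,Y_t.$$

Suppose $\mu_t\le0$. Since $\mu_0\ge\delta$, we have $\sum_{s<t}|e_s|^2\ge\delta/(C_0\epsilon^2)$. Thus $Y_t\le Ce^{-c/\epsilon^2}$. On the other hand, (7) gives $Y_t\ge c|\mu_t|-C_1\epsilon^2$. So $|\mu_t|\le C\epsilon^2$. ∎

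### B.3 Proof of Theorem 4.3

Put $w=xy$, $\gamma=\eta x^2$ and $\tilde\gamma=\eta(x^2-|y|^2)=\gamma-\eta^2|w|^2/\gamma$. With $v_t=\nabla f(w_t)$, the GD updates give
$$w_{t+1}=\Big(1-\frac{\eta^2v_t^\top w_t}{\gamma_t}\Big)(w_t-\gamma_tv_t),\qquad\tilde\gamma_{t+1}=\tilde\gamma_t-\eta^2\gamma_t|v_t|^2+\frac{\eta^4(v_t^\top w_t)^2}{\gamma_t}.$$

**Convergence.** Let $L_f\ge\lambda_*$ be a Lipschitz constant of $\nabla f$, and put $\gamma_-=1/(4L_f)$. Consider the times until $\tilde\gamma_t$ first drops below $\gamma_-$. While $w_t$ is bounded and $\eta$ is small,
$$w_{t+1}=w_t-\tilde\gamma_tv_t+O(\eta^2|v_t|),\qquad c\eta^2|v_t|^2\le\tilde\gamma_t-\tilde\gamma_{t+1}\le C\eta^2|v_t|^2.\tag{12}$$
Lemma B.1, applied with $K_t=\tilde\gamma_tAA^\top\mathrm{diag}(h_i)$, shows that $w_t$ does stay bounded.

When $\tilde\gamma_t\in[\gamma_-,2\gamma_-]$, the descent lemma shows that $f$ decreases by at least $c|v_t|^2$ per step. By (12), the total decrease of $\tilde\gamma_t$ in this range is $O(\eta^2)$. So $\tilde\gamma_t$ never reaches $\gamma_-$.

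It follows that $\sum_t|v_t|^2<\infty$. Hence $w_t\to w_*$, and $\tilde\gamma_t$ and $\gamma_t$ converge. Since $x_{t+1}/x_t=1+O(\eta^2)$, the sign of $x_t$ is constant, and $(x_t,y_t)$ converges.

At the limit, the nonzero Hessian eigenvalues are those of $(x^2I+yy^\top)\nabla^2f(w_*)$. Therefore
$$\eta\lambda_\infty=\tilde\gamma_\infty\lambda_*+O(\eta^2).\tag{13}$$

**Part (a).** By (12), Lemma B.2 applies with $\epsilon=\eta$ and with $\delta/2$ in place of $\delta$. Together with (13), this gives the lower bound.

For the upper bound, take a minimizer with sharpness above $2/\eta$. The Jacobian of the GD map there is symmetric and has an eigenvalue below $-1$. Split vectors into their components along eigenvalues of modulus greater than $1$ and at most $1$.

Consider two orbits that stay in a small ball around the minimizer. If the first component of their difference exceeded the second, it would continue to do so and would grow exponentially. This is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph of positive codimension, which is a null set.

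Countably many such balls cover all the unstable minimizers. The GD map is analytic, and its Jacobian determinant at the origin is $1-\eta^2|\nabla f(0)|^2\ne0$. Hence preimages of null sets are null, and almost no orbit converges to an unstable minimizer.

**Part (b).** By symmetry let $q<q_c$. Take $K$, $\mathcal U$ and $\zeta$ from Proposition 5.1. Choose a square matrix $A$ with $hAA^\top=K\oplus(2)$, so that $\lambda_*=2$.

Choose $\chi>0$ small compared with $\zeta$. Start with $\gamma_0\in(1+\chi,1+2\chi)$, with the residuals of the first block in $\mathcal U$, and with the last residual in $(-1,1)$.

By (12), while $|\tilde\gamma_t-1|\le3\chi$, the first block satisfies the hypothesis of Proposition 5.1 and stays away from $0$. But $w_t\to w_*$ and $\tilde\gamma_t$ is nonincreasing. Hence $\tilde\gamma_\infty<1-3\chi$, and (13) gives $\eta\lambda_\infty\le2-\chi$ for small $\eta$. ∎

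### B.4 Proof of Theorem 6.1

Let $e_t$ have entries $F_i(\theta_t)-\log\frac{q_i}{1-q_i}$. Put $J_t=DF(\theta_t)$ and $K(\theta)=\eta\Theta(\theta)\,\mathrm{diag}(h_i)$. Each step has length $O(|g_t|)$, so Taylor's theorem gives
$$e_{t+1}=e_t-K(\theta_t)g_t+O(\epsilon|g_t|^2),\qquad\|J_{t+1}-J_t\|=O(\epsilon|g_t|).$$
By Lemma B.1, $e_t$ is bounded.

Let $J_t^+=J_t^\top\Theta(\theta_t)^{-1}$ and $\bar\theta_t=\theta_t-J_t^+e_t$. Since $\theta_{t+1}-\theta_t=-J_t^+K(\theta_t)g_t$,
$$\bar\theta_{t+1}-\bar\theta_t=-J_t^+\big(e_{t+1}-e_t+K(\theta_t)g_t\big)-(J_{t+1}^+-J_t^+)e_{t+1}=O(\epsilon|e_t|^2).$$
The map $K$ is $O(\epsilon)$-Lipschitz near the iterates. So $K_t=K(\bar\theta_t)$ satisfies
$$\|K_t-K(\theta_t)\|=O(\epsilon|e_t|),\qquad\|K_{t+1}-K_t\|=O(\epsilon^2|e_t|^2).$$
Lemma B.2 gives $\|K_t\|\ge2-C\epsilon^2$.

If $\theta_t$ converges, nondegeneracy of $\Theta$ forces $e_t\to0$. The limit is then a global minimizer, and its sharpness is $\lim_t\|K_t\|/\eta$. ∎

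## Appendix C. Proof of Proposition 5.1

In this appendix, constants depend only on $q$. We choose $\mu>0$ small, then $\nu>0$ small in terms of $\mu$, and finally $N$ large.

### C.1 The Construction

Use $2N$ samples, grouped into *units* $j\in\mathbb Z/N\mathbb Z$ of two samples each. Write the residuals of unit $j$ at time $t$ as $s_j\pm(-1)^tu_j$.

Let $K$ act as $\nu I$ on vectors that are symmetric within each unit. On antisymmetric vectors, let it act as $(2-\mu)I+\mu^{1.3}\mathcal N$, where $\mathcal N$ is the adjacency matrix of the ring. Then $0\prec K\prec2I$. Take $\zeta=\nu^2$.

With $M$ and $D$ as in (8), put $G(u,s)=2D(u,s)-u$ and $D_j=D(u_j,s_j)$. Up to errors of size at most $\nu^2$, one step is
$$u_j'=G(u_j,s_j)-\mu D_j+\mu^{1.3}(D_{j-1}+D_{j+1}),\qquad s_j'=s_j-\nu M(u_j,s_j).\tag{14}$$

Since $z_*<0$, (8) has two consequences for $s<|z_*|$. The ratio $D/u$ increases with $s$. Also $M(u,s)\ge\phi(s)$, strictly if $u\ne0$.

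We also need the following fact:
$$u\ne0,\quad s\le0,\quad G(u,s)=u\quad\Longrightarrow\quad M(u,s)>0.\tag{15}$$
To see this, take $u>0$ and suppose $M(u,s)\le0$. Since $M(u,0)>0$, there is $\tilde s\in[s,0)$ with $M(u,\tilde s)=0$. Then $\phi(\tilde s\pm u)=\pm r$, where $r=D(u,\tilde s)\ge D(u,s)=u$. This contradicts (2).

**An invariant box.** Let $U=2\sup|D|+1$ and $S=U+1$. For $|u|\le U$ we have $|G|<U$, $M(u,-S)\le\phi(-1)<0$ and $M(u,\mu^2)\ge\phi(\mu^2)>0$. The map $s\mapsto s-\nu M$ is increasing. So the box
$$|u_j|\le U,\qquad-S\le s_j\le\mu^2$$
is invariant under (14). We work inside it.

**Choice of levels.** Because $h<1/6$, the expansion
$$G(u,0)=u+\tfrac13(1-6h)u^3+O(u^5)$$
has a positive cubic term. Let $R_1$ be the first positive zero of $G(\cdot,0)$. As $D$ increases in $u$, we have $0<G(u,0)\le R_1-u$ on $(0,R_1)$. Hence $\max_{[0,R_1]}G(\cdot,0)<R_1$. Choose $u_+$ strictly between these two numbers.

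Next choose $u_->0$ so small that $G(u,0)\ge u+cu^3$ on $[0,u_-]$ and $G(u,0)>u_-$ on $[u_-,u_+]$. By continuity there is $s_*\in(0,1)$ such that, for small $\mu$, (14) keeps $u_j$ in $[u_-,u_+]$ as long as $s_j\ge-s_*$.

For $s<0$ we have $\partial_uG(0,s)=2\phi'(s)-1\in(-1,1)$. Choose $u_*\in(0,u_-)$ such that
$$|G(u,s)|\le(1-c)|u|\quad\text{for }|u|\le u_*,\ -S\le s\le-s_*/2.\tag{16}$$

We use three terms for the state of a unit.

- It is *quiet* if $|u|\le\mu^{0.6}$.
- It is *rested* if it is quiet and $s\ge-\mu$.
- It *ignites* when $u$ enters $[\mu^{0.4},2\mu^{0.4}]$ with $s\ge-2\mu$.

### C.2 Behavior of One Unit

**Lemma C.1.** *A quiet unit whose neighbors both have $|u|\le\mu^{0.4}$ is quiet at the next step. A unit that stays quiet becomes rested within $C/(\mu\nu)$ steps, and it remains rested while it is quiet.*

*Proof.* For a quiet unit,
$$G-\mu D=u\big[(2-\mu)\phi'(s)-1+O(\mu^{1.2})\big].$$
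Since $\phi'(-S)\le\phi'(s)\le1+O(\mu^2)$, the bracket has modulus at most $1-\mu/2$. This leaves a margin of $\mu^{1.6}/2$, while the neighbors contribute $O(\mu^{1.7})$.

For the second claim, $M=\phi(s)+O(\mu^{1.2})$. So $s$ rises by at least $c\mu\nu$ per step whenever $s\le-\mu/2$, and it always moves by $O(\nu)$. ∎

**Lemma C.2.** *There is a constant $L$ such that the following hold, whatever the neighbors do.*

*(a) If a unit ignites at time $t_0$, then $u$ increases and enters $[u_-,u_+]$ within $\mu^{-2}$ steps. It stays there for at least $c/\nu$ steps.*

*(b) At some time before $t_0+L/\nu$, that unit is quiet with $s\le-s_*/2$.*

*(c) A quiet unit with $s\le-s_*/2$ stays quiet for the next $3L/\nu$ steps.*

*Proof.* (a) During the first $\mu^{-2}$ steps, $|s|\le3\mu$. While $\mu^{0.4}\le u\le u_-$,
$$u'-u\ge cu^3-C\mu u-C\mu^{1.3}\ge c\mu^{1.2},$$
and $u'<u_+$. So $u$ enters $[u_-,u_+]$ in time. It cannot leave until $s<-s_*$, which takes at least $c/\nu$ steps.

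(b) Let $\mathcal E(u,s)=2\int_0^uD(v,s)\,dv-u^2$. Since $G+u=2D$ and $\partial_uD\ge c$ on the box,
$$\mathcal E(G,s)-\mathcal E(u,s)=2\int_u^G\big(D(v,s)-D(u,s)\big)\,dv\ge c(G-u)^2.$$
Along (14), therefore, $\mathcal E_{t+1}-\mathcal E_t\ge c(G-u)^2-C\mu$.

By (15) and compactness, $M\ge c-C(G-u)^2$ on the part of the box where $|u|\ge u_*$. There, for small $\mu$,
$$M\ge c-C(\mathcal E_{t+1}-\mathcal E_t).$$
Since $\mathcal E$ is bounded, any $k$ consecutive steps with $|u|\ge u_*$ lower $s$ by at least $\nu(ck-C)$.

As $s\ge-S$, the unit reaches $|u|<u_*$ within $C/\nu$ steps of entering $[u_-,u_+]$. It can leave that interval only after $s<-s_*$. So $s\le-s_*+C\nu$ when $|u|$ first drops below $u_*$. By (16), the unit becomes quiet after $O(\log(1/\mu))$ further steps, and $s\le-s_*/2$ still holds. This fixes $L$.

(c) For $s\le0$ we have $M\ge\phi(s)\ge s$, so $s'\le(1-\nu)s+\nu^2$. Over $3L/\nu$ steps, $s$ therefore stays below a negative constant. A quiet unit then satisfies $|u'|\le(1-c)|u|+C\mu^{1.3}$, so it remains quiet. ∎

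**Lemma C.3.** *Suppose unit $j$ ignites while unit $j+1$ is rested. Suppose also that unit $j+2$ stays quiet as long as $|u_{j+1}|<\mu^{0.4}$. Then unit $j+1$ ignites within $\mu^{-3}$ steps, and $|u_{j+1}|<\mu^{0.4}$ until it does.*

*Proof.* Throughout these steps, $s_{j+1}\ge-2\mu$, and $u_j>0$ by Lemma C.2(a). The neighbors therefore contribute at least $-C\mu^{1.9}$ to $u_{j+1}'$. By the estimate in Lemma C.1, $u_{j+1}$ cannot fall below $-\mu^{0.6}$.

After at most $\mu^{-2}$ steps, $u_j\ge u_-$. From then on, while $u_{j+1}<\mu^{0.4}$,
$$u_{j+1}'-u_{j+1}\ge c\mu^{1.3}-C\mu^{1.4}.$$
So $u_{j+1}$ reaches $\mu^{0.4}$ in time. Its increments are $O(\mu^{1.2})$, so it does not overshoot $2\mu^{0.4}$. ∎

### C.3 Circulation

Let $\mathcal U$ be the open set defined by
$$\mu^{0.4}<u_0<2\mu^{0.4},\qquad|u_j|<\mu^{0.6}\ \ (j\ne0),$$
$$-S<s_{-1}<-s_*,\qquad-\mu<s_j<0\ \ (j\ne-1).$$
We regard unit $0$ as igniting at time $t_0=0$.

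We construct times $t_k$ at which unit $k\bmod N$ ignites, with $t_k<t_{k+1}\le t_k+\mu^{-3}$. Below, "ignited" refers only to these times. We maintain the following property by induction on $t$:

> For $t_k\le t\le t_{k+1}$, every unit other than $k+1$ is quiet, unless it ignited within the last $L/\nu$ steps.

**The next ignition.** At time $t_k$, unit $k+1$ has either been rested from the start, or been quiet for at least $N-3-L/\nu$ steps. For large $N$ it is rested, by Lemma C.1. Unit $k+2$ is quiet by the inductive property. Lemma C.3 now supplies $t_{k+1}$, and it shows that $|u_{k+1}|<\mu^{0.4}$ before that time.

**The inductive step.** Let $t_k\le t<t_{k+1}$ and $j\ne k+1$. There are three cases.

- Unit $j$ ignited within the last $2L/\nu$ steps. Then Lemma C.2(b) and (c) give the property at time $t+1$.
- $j=-1$ and $t\le2L/\nu$. Then Lemma C.2(c) applies from time $0$.
- In every other case, neither neighbor of $j$ ignited within the last $L/\nu$ steps, because successive ignitions are at most $\mu^{-3}$ steps apart. Each neighbor is therefore quiet or is unit $k+1$. Lemma C.1 keeps unit $j$ quiet.

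This completes the induction. By Lemma C.2(a), $u_k\ge\mu^{0.4}$ throughout $[t_k,t_{k+1}]$. Hence $\|e_t\|_\infty\ge\mu^{0.4}$ at all times. The invariant box gives the upper bound on $|e_t|$. ∎
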